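# Causal mediation analysis with unmeasured confounding of both the exposure and the mediator

Claude

*Autonomous unpublished manuscript*

**Abstract**

In partially linear models, heteroscedasticity of the mediator identifies natural direct and indirect effects under unmeasured mediator-outcome confounding, provided the exposure is randomized within covariate strata. We replace randomization by the weaker assumption that the exposure is the sum of a confounded component and an independent noise. Neither term is observed or has a known distribution. The same unmeasured variables may then confound all three relationships, and no instrument or proxy is needed. Under explicit conditions on the observed law, both effects remain point identified in three settings: the confounded component spans less than half the range of a bounded exposure; it is normal with arbitrary variance; or it has a finite moment generating function while the noise does not. The fraction one half is sharp. The argument turns complex zeros of the moment generating function of the exposure into instruments, and Jensen's formula limits how many of them can be invalid. In the first two settings it also gives an asymptotically normal estimator.

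KEY WORDS: Causal inference; heteroscedasticity; latent instrument; natural direct effect; natural indirect effect; unmeasured confounding.

## 1 Introduction

Many studies of an exposure $A$ ask how much of its effect on an outcome $Y$ is transmitted by an intermediate variable $M$. Baron and Kenny (1986) addressed the question with linear regressions. The natural direct effect (NDE) and natural indirect effect (NIE) give it a model-free meaning (Robins and Greenland, 1992; Pearl, 2001). The standard identification results require measured baseline covariates $X$ to account for all confounding of the $A$-$M$, $A$-$Y$ and $M$-$Y$ relationships (Imai et al., 2010).

Sun and Ye (2023), building on Fulcher et al. (2019), removed the last of these requirements. With $U$ denoting unmeasured baseline variables and $g,h$ unspecified functions, they considered the model

$$
\begin{aligned}
E(Y\mid M,A,X,U)&=\theta_1M+\theta_2A+g(X,U),\\
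E(M\mid A,X,U)&=\theta_3A+h(X,U).
\end{aligned}\tag{1}
$$

Their main theorem states that $\theta=(\theta_1,\theta_2,\theta_3)^{\mathrm T}$ is identified from the law of $O=(Y,A,M,X)$ if $\operatorname{var}(M\mid A,X)$ differs between exposure levels and

$$
A\perp U\mid X.\tag{2}
$$

### 1.1 Motivation and related work

Condition (2) is guaranteed in an experiment. In an observational study it is hard to defend, because a hidden cause of the mediator and the outcome will often influence the exposure too. The multiple-mediator extension of Wickramarachchi et al. (2023) retains (2). Fulcher et al. (2019) allow unmeasured $A$-$Y$ confounding for the NIE, but not unmeasured $A$-$M$ confounding.

Methods that allow all three kinds of confounding generally use additional observed variables, such as instruments (Frölich and Huber, 2017) or proxies (Dukes et al., 2023). Identification by heteroscedasticity likewise relies on an observed exogenous source of variation in the variances (Lewbel, 2012; Tchetgen Tchetgen et al., 2021); see Zou et al. (2026) for a recent extension to causal graphs.

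In this paper we keep (1) and replace (2) by

$$
A=k(X,U)+\varepsilon,\qquad \varepsilon\perp U\mid X,\tag{3}
$$

where $k$ and the law of $\varepsilon$ are unknown. Randomization is the case $k=0$. Since $g$ and $h$ are arbitrary, even a small $k$ can produce an arbitrarily large bias in an analysis that assumes (2).

To see why (3) is informative, suppose that $\varepsilon$ is uniform on $[0,1]$. The fractional part of $A$ is then uniform whatever the value of $k$, so it is independent of $U$. This fact is familiar from dithered quantization (Schuchman, 1964). More generally, $e^{sA}$ has mean zero given $U$ whenever the complex number $s$ is a zero of the moment generating function of $\varepsilon$. The data reveal only the zeros for $A$, which mix those for $\varepsilon$ with those for $k$. We show when this ambiguity can be resolved. Our identification theorem contains that of Sun and Ye as its randomized case.

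Several related ideas precede ours. Reiersøl (1950) identified a linear relation from a non-normal latent regressor with jointly normal errors, and Ebbes et al. (2005) used a discrete latent instrument with jointly normal errors. Hoyer et al. (2008) and Lewbel et al. (2024) exploit non-normality when confounders enter linearly and all errors are independent. Here only the marginal law of $k$ is restricted, $g$ and $h$ are arbitrary, and (1) concerns conditional means alone.

Eliminating a latent variable by a function with conditional mean zero is the functional differencing of Bonhomme (2012). Separating the factors of a convolution by the zeros of its transform is used in blind deconvolution (Lane and Bates, 1987). Our treatment of invalid zeros adapts the majority rule (Kang et al., 2016), weighted median (Bowden et al., 2016) and thresholding (Guo et al., 2018) developed for observed instruments. Our heavy-tailed case is related in spirit to Gnecco et al. (2021).

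Section 2 gives the identification results and shows that their threshold is sharp. Section 3 treats inference and Section 4 works through an example. Sections 5 and 6 contain extensions and a discussion. Proofs are in the Appendix.

## 2 Notation and assumptions

Write $M_a$ and $Y_{am}$ for the potential mediator and outcome, and define

$$
\mathrm{NDE}(a,a')=E(Y_{a,M_{a'}}-Y_{a',M_{a'}}),\qquad 
\mathrm{NIE}(a,a')=E(Y_{a,M_a}-Y_{a,M_{a'}}).
$$

Like Sun and Ye, we assume consistency and sequential ignorability given $(X,U)$:

$$
Y_{am}\perp A\mid(X,U),\quad M_a\perp A\mid(X,U),\quad Y_{am}\perp M\mid(A,X,U),\quad Y_{am}\perp M_{a'}\mid(X,U).
$$

We read (1) structurally, so that it describes $E(Y_{am}\mid X,U)$ and $E(M_a\mid X,U)$ at all levels being compared. Conditioning on $(X,U)$ gives

$$
\mathrm{NDE}(a,a')=\theta_2(a-a'),\qquad \mathrm{NIE}(a,a')=\theta_1\theta_3(a-a'),
$$

with no use of (2). Let $\tau=\theta_2+\theta_1\theta_3$ be the total effect per unit of exposure, and put $\tilde M=M-\theta_3A$.

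We suppose that the law of $k(X,U)$ given $X$ belongs almost surely to a class $\mathcal K$, chosen from the following.

- $\mathcal K_\Gamma$ consists of the laws supported in an interval of length $\Gamma$, which may depend on $X$. The choice $\mathcal K_0$ is equivalent to (2).
- $\mathcal K_{\mathrm{fin}}$ consists of the laws whose moment generating function is finite on the whole real line.
- $\mathcal K_{\mathrm{zf}}$ consists of the laws in $\mathcal K_{\mathrm{fin}}$ whose moment generating function has no complex zero. It contains all normal and Poisson laws.

Throughout, $A$, $M$ and $Y$ have finite variances. For the last two classes we assume finite moments of some order above two.

A *structure* is a joint law of $(O,U)$, together with $(\theta,g,h,k)$, that satisfies (1), (3) and the restriction to $\mathcal K$. We say that $\theta$ is identified at an observed law if all structures generating that law share the same $\theta$. Different structures may have entirely different $U$, $k$ and $\varepsilon$.

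### 2.1 Identification of mediation effects without a randomized exposure

Fix a stratum $X=x$ and suppress it from the notation. For a random variable $W$ and complex $s$, let

$$
\Phi_W(s)=E(e^{sW}),\qquad L_W(s)=E(We^{sA}),\qquad \Lambda_W(s)=L_W(s)/\Phi_A(s).
$$

If $W$ is integrable, $\Lambda_W$ is defined at least for imaginary $s$ near zero. It is determined by the observed law whenever $W$ is a known function of $O$. We use the following variant of the estimating function of Sun and Ye, which involves no nuisance function:

$$
\psi(O;\theta)=(R,\ \tilde MR,\ \tilde M)^{\mathrm T},\qquad R=Y-\theta_1M-\theta_2A .
$$

**Lemma 1.** *Under (1) and (3), $E(\psi\mid A,U)=(g,gh,h)^{\mathrm T}$. Moreover $\Phi_A=\Phi_k\Phi_\varepsilon$ and*

$$
E\{e^{sA}\psi(O;\theta)\}=\Phi_\varepsilon(s)\,E\{e^{sk}(g,gh,h)^{\mathrm T}\}\tag{4}
$$

*whenever these expectations converge absolutely, and in particular for imaginary $s$.*

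The noise therefore cancels from $\Lambda_\psi$, which can have poles only at zeros of $\Phi_k$. A short range for $k$ limits the number of such zeros.

**Lemma 2.** *If the law of $k$ is in $\mathcal K_\Gamma$, then for every $r>0$,*

$$
\sum_{s:\ \Phi_k(s)=0,\ |s|<r}\log(r/|s|)\le \Gamma r/\pi .
$$

Call $\Lambda_W$ *continuable* if it extends to a meromorphic function on $\mathbb C$ with no real pole. The extension is then unique, and we define

$$
N_W(r)=\sum_{\text{distinct poles } s,\ |s|<r}\log(r/|s|),\qquad d(W)=\sup_{r>0}\frac{\pi N_W(r)}{r}.
$$

If $\Lambda_W$ is not continuable, set $d(W)=\infty$. The index $d(W)$ is measured in the units of the exposure.

**Theorem 1.** *Assume (1) and (3). Suppose that each of $W=A$ and $W=\tilde M^2$ satisfies, on a set of strata of positive probability, the condition below that corresponds to $\mathcal K$.*

- *(a) For $\mathcal K_0$: $E(W\mid A)$ is not constant.*
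- *(b) For $\mathcal K_\Gamma$: $d(W)>2\Gamma$.*
- *(c) For $\mathcal K_{\mathrm{zf}}$: $\Lambda_W$ does not extend to an entire function.*
- *(d) For $\mathcal K_{\mathrm{fin}}$: $\Lambda_W$ is not continuable.*

*Then $\theta$, the NDE and the NIE are identified. The condition on $W=A$ alone identifies $\theta_3$ and $\tau$.*

By the last assertion, the condition on $\tilde M^2$ also involves only the observed law. Under (2),

$$
E(\tilde M^2\mid A,X)=\operatorname{var}(M\mid A,X)+\{E(h\mid X)\}^2,
$$

so case (a) recovers the theorem of Sun and Ye. Cases (b)–(d) allow a confounded exposure.

### 2.2 Primitive conditions and sharpness

We next verify these conditions in concrete models, again within a stratum. The *range* of a bounded variable is the length of the smallest interval supporting its law.

Sun and Ye motivate heteroscedasticity by the equation $M=\lambda_0(\xi)A+\lambda_1(U,\xi)$, where $\xi\perp(A,U)$ and $\lambda_0(\xi)$ is nondegenerate. This gives

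$$
\operatorname{var}(M\mid A,U)=c_2A^2+c_1(U)A+c_0(U),\qquad c_2>0.\tag{5}
$$

When we invoke (5), we assume that $c_0(U)$ and $c_1(U)$ have finite moments of some order above one.

**Theorem 2.** *Assume (1) and (3).*

- *(i) If $A$ is bounded with range $\ell$ and the zeros of $\Phi_A$ are simple, then $d(A)=\ell$. If $\varepsilon$ is bounded with range $\ell$ and the zeros of $\Phi_\varepsilon$ are simple, then $d(A)\ge\ell$.*
- *(ii) If $\varepsilon$ is neither constant nor normal, and $E\exp(|\varepsilon|^p)<\infty$ for some $p>1$, then $A$ satisfies (c).*
- *(iii) Consider a family of models with $\operatorname{var}(M\mid A,U)=v(A,U)+tA$, in which $v$, $h$, $k$ and the law of $(U,\varepsilon)$ are fixed. For all but countably many $t$, $\tilde M^2$ satisfies each of (b)–(d) that $A$ satisfies.*
- *(iv) If (5) holds and $\Phi_\varepsilon$ is infinite at some real point, then $A$ and $\tilde M^2$ both satisfy (b), (c) and (d).*
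- *(v) If (5) holds, the law of $k$ is in $\mathcal K_\Gamma$, and $\varepsilon/\ell$ has a beta distribution, then $d(A)\ge\ell$ and $d(\tilde M^2)\ge\ell-\Gamma$. Thus (b) holds for both variables when $\ell>3\Gamma$.*

Ranges of independent variables add. For a bounded exposure with simple zeros, parts (i) and (iii) therefore give identification under the assumption that **the confounded component has a smaller range than the noise**, apart from countably many values of $t$. No numerical value of $\Gamma$ is needed: to compare two structures satisfying this assumption, take $\Gamma$ to be the larger of their two ranges of $k$.

Beta laws, including the uniform, have simple zeros. If $\Phi_k$ and $\Phi_\varepsilon$ have simple zeros, so does $\Phi_{\gamma k+\varepsilon}$ for all but countably many $\gamma$, since the two zero sets are then disjoint.

Parts (ii) and (iii) cover a normal confounded component of any variance. Parts (iv) and (v) have no exceptional parameter values. Part (iv) includes Laplace, logistic, gamma and lognormal noise, combined with any bounded or sub-Gaussian $k$.

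The threshold $2\Gamma$ cannot be lowered for either variable, and normal noise can prevent identification.

**Theorem 3.** *Let $\Gamma>0$ and $\mathcal K=\mathcal K_\Gamma$. For each of the following properties, there are two structures with that property which generate the same observed law and have $\theta_1\theta_3=0$ and $\theta_1\theta_3=1$ respectively.*

- *(i) $A$ has range $2\Gamma$, the zeros of $\Phi_A$ are simple, $d(A)=2\Gamma$, and (5) holds.*
- *(ii) $d(A)>2\Gamma$ and $d(\tilde M^2)=2\Gamma$.*
- *(iii) $\varepsilon$ is standard normal and (5) holds.*

## 3 Semiparametric inference

In this section there are no covariates. The results also apply within a stratum of a discrete $X$, or with $X$ absorbed into $U$ if the assumptions hold for $(X,U)$. We assume

$$
E\{(1+M^4+Y^4)e^{u|A|}\}<\infty\quad\text{for all }u>0.\tag{6}
$$

Call a zero of $\Phi_A$ *valid* if it is a zero of $\Phi_\varepsilon$. At a valid zero $s$, Lemma 1 gives

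$$
E\{e^{sA}\psi(O;\theta)\}=0.\tag{7}
$$

Suppose that $L_A(s)=\Phi_A'(s)\neq0$ and $L_{\tilde M^2}(s)\ne0$. Since $R=Y-\tau A-\theta_1\tilde M$, solving the third, first and second equations in turn shows that (7) has a unique solution in $\mathbb C^3$:

$$
\theta_3=\frac{L_M(s)}{L_A(s)},\qquad \tau=\frac{L_Y(s)}{L_A(s)},\qquad 
\theta_1=\frac{L_{\tilde M(Y-\tau A)}(s)}{L_{\tilde M^2}(s)},\qquad \theta_2=\tau-\theta_1\theta_3.\tag{8}
$$

### 3.1 Estimation when the valid zeros are unknown

Take $\mathcal K=\mathcal K_\Gamma$, or take $\mathcal K=\mathcal K_{\mathrm{zf}}$ and set $\Gamma=0$ below. Fix a radius $r$ that satisfies the following condition.

**Condition R.** $\Phi_A$ has no zero on $|s|=r$. Its zeros $s_1,\dots,s_J$ in $|s|<r$ are simple and satisfy $L_{\tilde M^2}(s_j)\ne0$. The weights $w_j=\log(r/|s_j|)$ satisfy $\sum_jw_j>2\Gamma r/\pi$.

For a bounded exposure with simple zeros and range above $2\Gamma$, the weight inequality holds for all large $r$, by (A1) in the Appendix.

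By Lemma 2, the valid zeros carry more than half of the total weight. Hence $\theta_3$, $\tau$ and then $\theta_1$ equal the weighted medians over $j$ of the real parts of the ratios in (8). A weighted median is any number such that the entries below it, and the entries above it, each carry at most half the weight.

Let $\hat E$ be the empirical mean of $n$ independent observations. The estimator is computed in three steps.

1. Find the zeros $\hat s_j$ of $\hat E(e^{sA})$ in $|s|<r$. Compute the empirical weighted medians for $\theta_3$ and $\tau$, and use them to compute that for $\theta_1$. Call the resulting estimate $\tilde\theta$.
2. Retain the set $\hat{\mathcal V}=\{j:\|\hat E\{e^{\hat s_jA}\psi(O;\tilde\theta)\}\|\le n^{-1/4}\}$.
3. For $j\in\hat{\mathcal V}$, let $\hat\theta^{(j)}\in\mathbb C^3$ solve the empirical version of (7) at $\hat s_j$. Let $\hat\theta$ be the average of their real parts.

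If a step is undefined, set $\hat\theta=0$. Let $\mathcal V$ be the set of $j$ for which (7) holds at $s_j$. It includes all valid zeros in the disc.

**Theorem 4.** *Under (1), (3), (6) and Condition R, $n^{1/2}(\hat\theta-\theta)$ converges in distribution to $\mathcal N\{0,E(\varphi\varphi^{\mathrm T})\}$, where*

$$
\varphi(O)=-\frac1{|\mathcal V|}\sum_{j\in\mathcal V}\operatorname{Re}\left[\Delta_j^{-1}e^{s_jA}\left\{\psi(O;\theta)-\frac{L_{A\psi}(s_j)}{L_A(s_j)}\right\}\right],\qquad 
\Delta_j=E\left(e^{s_jA}\frac{\partial\psi}{\partial\theta^{\mathrm T}}\right).
$$

The limiting distribution of the NIE estimator $\hat\theta_1\hat\theta_3$ follows by the delta method. No working model for $g$, $h$, $k$, the noise or the mediator variance is fitted.

## 4 An illustration

Let $U\sim\mathcal N(0,\sigma^2)$, $\varepsilon\sim\mathrm{Uniform}(0,1)$ and $\xi\sim\mathcal N(0,1)$ be independent, and let

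$$
A=U+\varepsilon,\qquad M=\xi A+U,\qquad Y=M+U.
$$

Here $\theta=(1,0,0)^{\mathrm T}$, so both mediation effects vanish. Put $\rho=\sigma^2/(\sigma^2+1/12)$. The moment equations of Sun and Ye, which treat $A$ as randomized, give $\rho$ for $\theta_3$ and $2\rho$ for the total effect.

At $s=2\pi i$, direct calculation gives $\Phi_A(s)=L_M(s)=L_Y(s)=0$ and

$$
L_A(s)=\frac{e^{-2\pi^2\sigma^2}}{s},\qquad L_{MY}(s)=L_{M^2}(s)=L_A(s)\left(1-\frac2s+2\sigma^2s\right)\neq0 .
$$

Thus (8) returns the true $\theta$ for every $\sigma$. The factor $e^{-2\pi^2\sigma^2}$ shows the cost: the instrument weakens quickly as the confounded component grows.

## 5 Extensions

### 5.1 No bound on the confounded component

Beyond the threshold of one half, identification can fail, but only for exceptional $h$ in the following sense.

**Proposition 1.** *Suppose that there are no covariates, (1) and (3) hold, $A$ is bounded, $\varepsilon$ is not constant, and the zeros of $\Phi_A$ are simple. Suppose also that $k$ is not concentrated on an arithmetic progression, and that $E\{\operatorname{var}(M\mid A,U)e^{sA}\}\ne0$ at every zero of $\Phi_\varepsilon$.*

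*There is a countable union of closed hyperplanes in $L^2(U)$, determined by $k$ and the law of $U$, such that for $h$ outside this union, $\theta$ is identified among all structures with nonconstant noise.*

### 5.2 Other exposure scales

Suppose that (3) holds for $T(A)$, where $T$ is known and strictly increasing. For example, $T=\log$ describes a positive exposure with multiplicative noise. Lemma 1 and Theorem 1 remain valid, with the same proofs, when $e^{sA}$ is replaced by $e^{sT(A)}$ throughout.

## 6 Discussions

Under model (1), identification by heteroscedasticity does not require the whole exposure to be randomized. An unobserved independent component can suffice. For bounded exposures, Theorems 1–3 locate the threshold for the confounded component at one half of the range.

The approach has limitations. A binary variable is not a sum of two nonconstant independent variables, so for a binary exposure (3) reduces to (2). The gain concerns continuous and multi-level exposures. The additive form (3) is a substantive assumption, although it is weaker than randomization.

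Theorem 4 is a pointwise result. It does not give uniform coverage when a zero is nearly multiple, weakly informative or only slightly invalid. We have not given an estimator for case (d) or studied finite-sample performance.

## Appendix

### Proof of Lemma 1

By (1), $E(R\mid M,A,U)=g$ and $E(\tilde M\mid A,U)=h$. Iterated expectations give $E(R\mid A,U)=g$ and

$$
E(\tilde MR\mid A,U)=E(\tilde Mg\mid A,U)=gh.
$$

Multiply by $e^{sA}=e^{sk}e^{s\varepsilon}$, take expectations and use $\varepsilon\perp U$ to obtain (4). The same independence gives $\Phi_A=\Phi_k\Phi_\varepsilon$. ∎

### Proof of Lemma 2

Let $c$ be the midpoint of a supporting interval of length $\Gamma$, and put $F(s)=e^{-cs}\Phi_k(s)$. This function is entire and has the same zeros as $\Phi_k$. Also $F(0)=1$ and $|F(s)|\le\exp(\Gamma|\operatorname{Re}s|/2)$. Jensen's formula, with zeros counted by multiplicity, gives

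$$
\sum_{F(s)=0,\ |s|<r}\log\frac r{|s|}=\frac1{2\pi}\int_0^{2\pi}\log|F(re^{i\omega})|\,d\omega\le\frac{\Gamma r}{4\pi}\int_0^{2\pi}|\cos\omega|\,d\omega=\frac{\Gamma r}{\pi}.\qquad∎
$$

### Proof of Theorem 1

Consider two structures with the same observed law, and mark the second with an asterisk.

*Claim.* Suppose that $W=V-V^*$, where $V$ is a linear combination of the components of $\psi(O;\theta)$ and $V^*$ is a linear combination of those of $\psi(O;\theta^*)$. Then $W$ violates the condition corresponding to $\mathcal K$ in almost every stratum.

To prove the claim, fix a stratum in which the assumptions and moment conditions hold for both structures. By Lemma 1, $E(V\mid A,U)=v(U)$ and $E(V^*\mid A,U^*)=v^*(U^*)$ for some functions $v,v^*$. In case (a), $A$ is independent of $U$ and of $U^*$, so $E(W\mid A)$ is constant.

In the other cases, (4) gives, for imaginary $s$ near zero,

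$$
\Lambda_W(s)=\frac{E(ve^{sk})}{\Phi_k(s)}-\frac{E(v^*e^{sk^*})}{\Phi_{k^*}(s)}.
$$

The numerators are entire. For bounded $k$ this follows from integrability of $v$. Otherwise $v$ has a moment of order above one, and Hölder's inequality gives $E(|v|e^{uk})<\infty$ for all real $u$. The same holds for $v^*$. The denominators are entire and positive on the real axis.

Hence $\Lambda_W$ is continuable, which violates (d), and each of its poles is a zero of $\Phi_k$ or $\Phi_{k^*}$. For $\mathcal K_{\mathrm{zf}}$ there are no poles, which violates (c). For $\mathcal K_\Gamma$, Lemma 2 gives $N_W(r)\le2\Gamma r/\pi$ for all $r$, which violates (b). This proves the claim.

We apply the claim three times. First,

$$
(\theta_3^*-\theta_3)A=\tilde M-\tilde M^*,
$$

so the condition on $A$ forces $\theta_3^*=\theta_3$. Second, $Y-\tau A=R+\theta_1\tilde M$, so

$$
(\tau^*-\tau)A=(R+\theta_1\tilde M)-(R^*+\theta_1^*\tilde M^*),
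$$

and the same condition forces $\tau^*=\tau$. It follows that $\tilde M^*=\tilde M$ and $R-R^*=(\theta_1^*-\theta_1)\tilde M$. Therefore

$$
(\theta_1^*-\theta_1)\tilde M^2=\tilde MR-\tilde M^*R^*,
$$

and the condition on $\tilde M^2$ forces $\theta_1^*=\theta_1$. Finally, $\theta_2=\tau-\theta_1\theta_3=\theta_2^*$. ∎

### Proof of Theorem 2

We use three classical results.

1. If an integrable function has support whose convex hull is an interval of length $\ell$, its Laplace transform has $\ell r/\pi+o(r)$ zeros in $|s|\le r$, counted by multiplicity (Titchmarsh, 1926).
2. A characteristic function that is the exponential of a polynomial belongs to a normal or degenerate law (Marcinkiewicz, 1939).
3. If a characteristic function agrees near zero with an analytic function, then the moment generating function is finite on an open interval around zero. Any finite endpoint of the largest such interval is a singularity (Lukacs, 1970, Section 7.1).

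The first result extends to $\Phi_Z$ for any bounded $Z$ of range $\ell$. Indeed, add an independent uniform variable on $[0,1]$, apply the result to the density of the sum, and subtract the zeros $2\pi ij$, $j\neq0$. If $n(u)$ counts the zeros of $\Phi_Z$ in $|s|\le u$, we obtain

$$
\sum_{\Phi_Z(s)=0,\ |s|<r}\log(r/|s|)=\int_0^r\frac{n(u)}u\,du=\frac{\ell r}{\pi}+o(r).\tag{A1}
$$

*(i)* In both cases $\Phi_A$ is entire, and the poles of $\Lambda_A=\Phi_A'/\Phi_A$ are exactly its zeros. If $A$ is bounded with simple zeros, (A1) gives $d(A)\ge\ell$, and Lemma 2 applied to $A$ gives $d(A)\le\ell$. For the second assertion, every zero of $\Phi_\varepsilon$ is a zero of $\Phi_A$, so we apply (A1) to $\varepsilon$.

*(ii)* Young's inequality gives $|\Phi_\varepsilon(s)|\le C\exp(C|s|^{p/(p-1)})$, so $\Phi_\varepsilon$ is entire of finite order. If it had no zero, Hadamard's factorization would make it the exponential of a polynomial, contrary to the second result above. Thus $\Phi_A$ has a zero and $\Lambda_A$ has a pole.

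*(iii)* We have $\Lambda_{\tilde M^2}=F+t\Lambda_A$, where $F=\Lambda_{v+h^2}$ does not depend on $t$. Continuable functions form a vector space, and a function that is not continuable satisfies all of (b)–(d).

If $\Lambda_A$ is not continuable, then $F+t\Lambda_A$ is continuable for at most one $t$. If $\Lambda_A$ is continuable and $F$ is not, the sum is never continuable. If both are continuable, each of the countably many poles of $\Lambda_A$ cancels for at most one $t$. For all other $t$, every pole of $\Lambda_A$ is a pole of $\Lambda_{\tilde M^2}$. This proves the assertion in each case.

*(iv)* Let $W=A$ and $p=1$, or let $W=\tilde M^2$ and $p=2$. Substituting $A=k+\varepsilon$, and using (5) in the second case, gives

$$
E(W\mid A,U)=\sum_{j=0}^pb_j(U)\varepsilon^j,
$$

where $b_p$ is a positive constant. As in the proof of Theorem 1, the functions $B_j(s)=E(b_je^{sk})$ are entire. Also $B_p=b_p\Phi_k$ has no real zero. Since $E\varepsilon^2<\infty$, on the imaginary axis

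$$
L_W=\sum_{j=0}^pB_j\Phi_\varepsilon^{(j)}.\tag{A2}
$$

Suppose that $\Lambda_W$ is continuable. On a segment of the imaginary axis around zero, $y=\Phi_\varepsilon$ then solves

$$
\sum_{j=0}^pB_jy^{(j)}=\Lambda_W\Phi_k\,y .
$$

After division by $B_p$, this is a linear differential equation whose coefficients are holomorphic on a simply connected neighbourhood of the real axis. It has a holomorphic solution on that neighbourhood with the same initial values at zero as $\Phi_\varepsilon$. By uniqueness, this solution equals $\Phi_\varepsilon$ for imaginary $s$ near zero.

By the third result above, $\Phi_\varepsilon$ is finite on a real interval around zero. By the identity theorem, it equals the solution throughout the largest such open interval. The solution has no real singularity, so this interval is $\mathbb R$, contrary to the hypothesis. Hence $\Lambda_W$ is not continuable.

*(v)* Let the beta parameters be $\alpha$ and $\beta$. Then $\Phi_\varepsilon(s)={}_1F_1(\alpha;\alpha+\beta;\ell s)$ satisfies Kummer's equation

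$$
s\Phi_\varepsilon''+(\alpha+\beta-\ell s)\Phi_\varepsilon'-\alpha\ell\,\Phi_\varepsilon=0.
$$

A multiple zero, necessarily at some $s\ne0$, would force $\Phi_\varepsilon\equiv0$. Thus the zeros are simple, and $d(A)\ge\ell$ by (i).

Since $A$ is bounded, (A2) holds on all of $\mathbb C$. At a zero $s$ of $\Phi_\varepsilon$, it combines with Kummer's equation to give

$$
sL_{\tilde M^2}(s)=\Phi_\varepsilon'(s)G(s),\qquad G(s)=c_2(\ell s-\alpha-\beta)\Phi_k(s)+sB_1(s).
$$

Hence $s$ is a pole of $\Lambda_{\tilde M^2}$ unless $G(s)=0$. Now $G(0)=-c_2(\alpha+\beta)\ne0$. With $c$ as in the proof of Lemma 2,

$$
|e^{-cs}G(s)|\le C(1+|s|)\exp(\Gamma|\operatorname{Re}s|/2).
$$

By Jensen's formula, the sum of $\log(r/|s|)$ over the zeros of $G$ in $|s|<r$ is at most $\Gamma r/\pi+O(\log r)$. Subtracting this from (A1) gives $N_{\tilde M^2}(r)\ge(\ell-\Gamma)r/\pi-o(r)$. ∎

### Proof of Theorem 3

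Let $k_1$ be uniform on $[0,\Gamma]$, let $k_2$ have density proportional to $e^u$ on $[0,\Gamma]$, and let $\xi_1,\xi_2$ be standard normal, all independent. The zeros of $\Phi_{k_1}$ are $2\pi ij/\Gamma$ and those of $\Phi_{k_2}$ are $-1+2\pi ij/\Gamma$, for integers $j\ne0$. They are simple and the two sets are disjoint.

Each structure below has a causal realization satisfying the assumptions of Section 2, obtained by generating $U,A,M,Y$ in order from their conditional laws with independent errors.

*(i)* Put $A=k_1+k_2$, $M=k_1+A\xi_1$ and $Y=M$. With $U=k_1$ and $\varepsilon=k_2$, this is a structure with $\theta=(1,0,0)^{\mathrm T}$. Since $M=A-k_2+A\xi_1$, it is also a structure with $U^*=k_2$, $\varepsilon^*=k_1$ and $\theta^*=(1,0,1)^{\mathrm T}$. In both, the conditional variance of the mediator is $A^2$. Theorem 2(i) gives $d(A)=2\Gamma$.

*(ii)* Let $\varepsilon_0$ be an independent uniform variable on $[0,3\Gamma]$, and put

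$$
A=k_1+k_2+\varepsilon_0,\qquad M=A+k_1^{1/2}\xi_1+k_2^{1/2}\xi_2,\qquad Y=k_1^{1/2}\xi_1 .
$$

Taking $U=(k_1,\xi_1)$ and $k=k_1$ gives $\theta=(0,0,1)^{\mathrm T}$. Since $Y=M-A-k_2^{1/2}\xi_2$, taking $U^*=(k_2,\xi_2)$ and $k^*=k_2$ gives $\theta^*=(1,-1,1)^{\mathrm T}$.

The zeros of $\Phi_{\varepsilon_0}$ give $d(A)\ge3\Gamma$. Also

$$
\Lambda_{\tilde M^2}=\Phi_{k_1}'/\Phi_{k_1}+\Phi_{k_2}'/\Phi_{k_2}.
$$

This is the function $\Lambda_A$ of part (i), so $d(\tilde M^2)=2\Gamma$.

*(iii)* Let $U=k$ have density $q(u)\propto u^8(\Gamma-u)^8$ on $[0,\Gamma]$, and let $\varepsilon$ be standard normal, with $k,\varepsilon,\xi_1$ independent. Put

$$
A=k+\varepsilon,\qquad h=k-q'(k)/q(k),\qquad M=h+A\xi_1,\qquad Y=M.
$$

For smooth $\zeta$ with compact support, integration by parts in each variable gives

$$
E\{\varepsilon\zeta(A)\}=E\{\zeta'(A)\}=-E\{\zeta(A)q'(k)/q(k)\}.
$$

Hence $E(h\mid A)=A$, and the displayed structure has $\theta=(1,0,0)^{\mathrm T}$.

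To obtain a second structure that also satisfies (5), we make the construction symmetric. Let $k$ instead be the sum of two independent variables $k_3,k_4$, each with density $q_0(u)\propto u^8(\Gamma/2-u)^8$ on $[0,\Gamma/2]$. Let $U=(k_3,k_4,\xi_2)$. We choose $h=h(U)$ so that both its conditional mean and its conditional second moment given $A$ are polynomials of the required degrees.

Write $S_j=-q_0'(k_j)/q_0(k_j)$ for $j=3,4$. Then $E(S_je^{sk_j})=s\Phi_{k_j}(s)$. Since $\Phi_A(s)=e^{s^2/2}\Phi_k(s)$, the variables

$$
H_1=k+S_3,\qquad H_2=k^2+2(k_3S_4+k_4S_3)+S_3S_4+1
$$

satisfy $L_{H_1}=\Phi_A'$ and $L_{H_2}=\Phi_A''$. Thus $E(H_1\mid A)=A$ and $E(H_2\mid A)=A^2$.

Put $h=H_1$. Draw $U^*$ from the conditional law of $U$ given $A$, independently of $(U,\xi_1)$ given $A$, and write $h^*=h(U^*)$. The pair $(U^*,A)$ has the same law as $(U,A)$, so (3) holds for $U^*$ with standard normal noise.

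It remains to choose the conditional law of $M$. Write $u=(k_3,k_4)$ and $D(u)=H_1^2-H_2$, so that $\operatorname{var}(h\mid A)=E(D\mid A)$. Condition (5) allows a variance of the form $c_2\varepsilon^2+b_1(u)\varepsilon+b_0(u)$. Take

$$
v(A,u)=\varepsilon^2+b_0(u),\qquad b_0(u)=\bar D(u)-D(u),
$$

where $\bar D\ge D$ is a function whose conditional mean given $A$ is a polynomial of degree at most two with nonnegative quadratic coefficient.

Such a function exists. Let $T_j=q_0''(k_j)/q_0(k_j)$. Integrating by parts twice gives $L_{T_j}=s^2\Phi_A=L_{\varepsilon^2-1}$. Near either endpoint of $[0,\Gamma/2]$, $T_j/S_j^2\to7/8$. Since $D\le C_1(1+S_3^2+S_4^2)$, there are constants $C,C_0>0$ with $D\le C(T_3+T_4)+C_0$.

For $j=3,4$, let $j'$ be the other index and put

$$
\bar H_j=T_j+2(k_jS_j-1)+2k_{j'}S_j+k^2+1.
$$

Integration by parts gives $E\{(k_jS_j-1)e^{sk_j}\}=s\Phi_{k_j}'(s)$. Hence $L_{\bar H_j}=\Phi_A''$, that is, $E(\bar H_j\mid A)=A^2$. As $k$ is bounded, $\bar H_j\ge T_j/2-C_2$ for some $C_2$. Therefore

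$$
\bar D=2C(\bar H_3+\bar H_4)+4CC_2+C_0
$$

satisfies $\bar D\ge D$, and $E(\bar D\mid A)=4CA^2+4CC_2+C_0$.

Finally, put $M=h+v(A,u)^{1/2}\xi_1$ and $Y=M$. With $U$ this is a structure with $\theta=(1,0,0)^{\mathrm T}$ and conditional variance $(A-k)^2+b_0(u)$, which has the form (5). With $U^*$,

$$
E(M\mid A,U^*)=A,\qquad \operatorname{var}(M\mid A,U^*)=E(\varepsilon^2+\bar D\mid A).
$$

To make this last variance exactly quadratic, replace the term $\varepsilon^2$ in $v$ by $A^2$. The variance given $(A,U)$ is then $A^2+b_0(u)$, and that given $(A,U^*)$ is $(1+4C)A^2+4CC_2+C_0$. Both have the form (5), and the second structure has $\theta^*=(1,0,1)^{\mathrm T}$. All required moments are finite because $S_j$ has moments of every order below nine and $|T_j|\le C_3(1+S_j^2)$. ∎

### Proof of Theorem 4

Write $\hat L_W$ and $\hat\Phi_A$ for the empirical transforms. Let $W$ be any polynomial of degree at most two in $(A,M,Y)$. By (6) and the uniform law of large numbers, $\hat L_W$ and its derivatives converge almost surely, uniformly on compact sets. At a fixed $s$, $\hat L_W(s)$ obeys the central limit theorem.

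By Hurwitz's theorem and Condition R, $\hat\Phi_A$ eventually has exactly $J$ zeros in $|s|<r$. They can be labelled so that $\hat s_j\to s_j$. Expanding $\hat\Phi_A(\hat s_j)=0$ gives

$$
\hat s_j-s_j=-\hat\Phi_A(s_j)/L_A(s_j)+o_p(n^{-1/2}).
$$

Consequently

$$
\hat L_W(\hat s_j)=\hat E\left[e^{s_jA}\left\{W-\frac{L_{AW}(s_j)}{L_A(s_j)}\right\}\right]+o_p(n^{-1/2})=L_W(s_j)+O_p(n^{-1/2}).\tag{A3}
$$

Every invalid zero is a zero of $\Phi_k$. The invalid zeros therefore have total weight at most $\Gamma r/\pi$, by Lemma 2 or because $\Phi_k$ has no zeros. This is strictly less than half of $\sum_jw_j$.

With probability tending to one, the valid zeros thus carry more than half of the estimated weight. Each weighted median then lies between the smallest and largest entries contributed by valid zeros. By (8) and (A3), the medians for $\theta_3$ and $\tau$ have error $O_p(n^{-1/2})$. The ratio for $\theta_1$ is smooth in $(\theta_3,\tau)$ near the truth, so the same argument applies to it. Hence $\tilde\theta-\theta=O_p(n^{-1/2})$.

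It follows that $\hat E\{e^{\hat s_jA}\psi(O;\tilde\theta)\}$ is $O_p(n^{-1/2})$ for $j\in\mathcal V$, and has a nonzero limit otherwise. Therefore $P(\hat{\mathcal V}=\mathcal V)\to1$.

Fix $j\in\mathcal V$. By (8) and (A3), $\hat\theta^{(j)}-\theta=O_p(n^{-1/2})$. With all transforms evaluated at $s_j$,

$$
\Delta_j=-\begin{pmatrix}L_M&L_A&0\\ L_{\tilde MM}&L_{\tilde MA}&L_{AR}\\0&0&L_A\end{pmatrix}.
$$

Since $L_M=\theta_3L_A$, its determinant is $L_A^2L_{\tilde M^2}\ne0$. A Taylor expansion in $\theta$ gives

$$
\hat\theta^{(j)}-\theta=-\Delta_j^{-1}\hat L_\psi(\hat s_j)+o_p(n^{-1/2}).
$$

Insert (A3), take real parts and average over $\mathcal V$. This yields $\hat\theta-\theta=\hat E(\varphi)+o_p(n^{-1/2})$. The function $\varphi$ has mean zero and, by (6), finite variance. The central limit theorem completes the proof. ∎

### Proof of Proposition 1

Every zero $s$ of $\Phi_k$ is simple and nonreal. For each such zero, consider the continuous real linear functional on $L^2(U)$ given by

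$$
h\longmapsto\operatorname{Im}\{E(he^{sk})/\Phi_k'(s)\}.
$$

This functional is not zero. Otherwise $e^{sk}/\Phi_k'(s)$ would be real almost surely, so $k\operatorname{Im}s$ would lie in a translate of $\pi\mathbb Z$. The kernels of these functionals are therefore countably many closed hyperplanes. Let $h$ lie outside their union.

Consider another structure with the same observed law and nonconstant noise $\varepsilon^*$. The independent variables $k^*$ and $\varepsilon^*$ have a bounded sum, so both are bounded. By (A1), $\Phi_{\varepsilon^*}$ has a zero $s$. This is a simple zero of $\Phi_A$, and Lemma 1 gives $\theta_3^*=L_M(s)/L_A(s)$.

If $\Phi_k(s)=0$, then $\Phi_\varepsilon(s)\neq0$, and Lemma 1 for the original structure gives

$$
\theta_3^*=\theta_3+E(he^{sk})/\Phi_k'(s).
$$

The right side is not real, a contradiction. Hence $\Phi_\varepsilon(s)=0$, and both $\theta$ and $\theta^*$ solve (7) at $s$. Finally,

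$$
L_{\tilde M^2}(s)=E\{\operatorname{var}(M\mid A,U)e^{sA}\}+\Phi_\varepsilon(s)E(h^2e^{sk})\ne0,
$$

so the solution (8) is unique and $\theta^*=\theta$. ∎
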